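# Out of Tune: Asymptotically Tight Limits on One-Shot Federated Tuning via Uniformity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Orchestra (Lubana et al., 2022) tunes federated self-supervised models without labels by maximizing an alignment–uniformity score that each client computes on its own data. The theory behind this score, however, concerns pooled data. We determine how far the local score can overstate the pooled one, and whether a better protocol can avoid the loss. For temperature $\tau$, dimension $D\ge3$ and $N$ samples per client, we give an explicit $\Gamma\le\min\{\frac1{4\tau},\frac D2\log\frac43,\frac12\log N\}$ that bounds the overestimate of uniformity under any heterogeneity. Two clients already attain $\Gamma-\log(1+\Gamma)-4$. We then show that one-shot model selection with $B$ bits has minimax regret $(1+o(1))\tau\Gamma$ in the pooled score, provided $\Gamma\to\infty$, $\log B=o(\Gamma)$, and $B$ suffices to send the local scores. Orchestra's rule attains this value. The lower bounds are worst-case, are informative only for large $\Gamma$, and concern the score rather than downstream accuracy.

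## 1. Introduction

A federation without labels cannot tune hyperparameters by validation accuracy. Lubana et al. (2022, §5) therefore ask each client to report two statistics of a candidate encoder. *Alignment* measures agreement across augmentations, and *uniformity* measures how widely the client's representations are spread. The server keeps the candidate with the best average score. This rule is cheap, shares no representations, and correlates well with accuracy in their experiments.

The rule is motivated by centralized theory, where each sample is compared with the entire dataset. Here it is compared only with samples on the same client. It is natural to expect that this can only understate uniformity, since pooling should increase diversity. If so, a high federated score would certify a high pooled score. It is also natural to expect that richer messages, such as Orchestra's own local centroids, would let the server choose better.

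We show that both expectations fail in the worst case, and that one explicit quantity $\Gamma$ measures both failures. Our contributions are:

- **A sharp certificate (§3):** For any number of clients and any heterogeneity, federated uniformity exceeds pooled uniformity by at most $\Gamma$. This is tight up to an additive $\log(1+\Gamma)+4$ at every temperature, client size and dimension $D\ge3$.
- **A lower bound for all one-shot protocols (§4):** With $B$ bits in total, the worst-case regret in the pooled score is at least $\tau(\Gamma-\log B-\log(1+\Gamma)-14)$. As $\Gamma\to\infty$ with $e^{o(\Gamma)}$ clients, improving Orchestra's rule by a constant factor therefore takes $e^{\Omega(\Gamma)}$ bits.
- **The source of the difficulty (§5):** The obstruction disappears if a second round may reveal representations, or if the logarithm in the score is moved outside the expectation.

## 2. Preliminaries

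**Local and Global Uniformity:** Wang and Isola (2020) split the contrastive loss with infinitely many negatives into alignment and uniformity terms. Louizos et al. (2024) relate local and global multi-view mutual information through the information carried by client identity. Fang et al. (2025) propose a regularizer that promotes uniformity across clients. We know of no earlier sharp bound on overestimation, and no communication lower bound for this tuning problem.

**Similarity-Sensitive Entropy:** Up to a shift, Orchestra's uniformity is the order-one entropy of Leinster and Cobbold (2012) for a Gaussian kernel. Overestimation is exactly a failure of concavity of this entropy. Gallego et al. (2020) conjectured concavity for positive definite kernels with a multiplicative triangle inequality. Miller (2026) refuted the conjecture with an 18-point star, and our construction uses a spherical version of that shape. Covering lemmas for kernel regression (Devroye and Krzyżak, 1989) bound the failure by a dimension-dependent constant. For the Gaussian kernel on the sphere, we find its worst-case size, including the leading constant.

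**Notations:** There are $K\ge2$ clients with $N$ samples each. An encoder $f$ outputs unit vectors in $\mathbb R^D$, where $D\ge3$. Client $k$'s representations have empirical distribution $p_k$, and $\bar p=\frac1K\sum_kp_k$. Logarithms are natural, and $\kappa=1/\tau$. Define
$$Z(x,y)=e^{-\kappa\|x-y\|^2/2},\qquad Zq(x)=\mathbb E_{y\sim q}Z(x,y),\qquad H(p)=-\mathbb E_{x\sim p}\log Zp(x).$$
On the unit sphere $Z(x,y)=e^{\kappa(x^Ty-1)}$. Orchestra's uniformity and its pooled counterpart are therefore
$$\mathrm{Unif}_{\rm fed}=\frac1K\sum_kH(p_k)-\kappa,\qquad \mathrm{Unif}_{\rm pool}=H(\bar p)-\kappa.$$
Alignment is the mean cosine similarity between a sample and its augmentation, so pooling does not change it. The scores $S_{\rm fed}$ and $S_{\rm pool}$ equal $\mathrm{Align}+\tau\,\mathrm{Unif}$ with the respective uniformity. Orchestra uses $\tau=0.2$. A different positive weight on uniformity would only replace the prefactor $\tau$ in our regret bounds, up to rounding.

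## 3. Overestimation: Every Player in Tune, the Ensemble Flat

We first ask what a high federated score certifies. The answer is governed by the following quantity.

**Definition 3.1** ($\Gamma$, Pooling Gap). Let $v(t)=2t-t^2$ and
$$h_d(v)=\min_{0\le\rho<1}\Big\{\kappa(1-\rho)v-\frac d2\log(1-\rho^2)\Big\}.$$
The pooling gap is
$$\Gamma=\Gamma_D=\max_{0\le t\le1}\Big\{\min\{h_D(v(t)),\log N\}-\kappa t\Big\}.$$

Appendix A.1 shows that
$$\tfrac1{16}\min\{\kappa,D,\log N\}\ \le\ \Gamma\ \le\ \min\big\{\tfrac\kappa4,\ \tfrac D2\log\tfrac43,\ \tfrac12\log N\big\},\tag{1}$$
and that
$$\tau\Gamma\ge\frac14-\frac9{32D\tau}\qquad\text{whenever }N\ge e^{3/(4\tau)}.\tag{2}$$

**Proposition 3.2.** *For every encoder and every federation,*
$$-\log K\ \le\ \mathrm{Unif}_{\rm fed}-\mathrm{Unif}_{\rm pool}\ \le\ \Gamma.$$

The right inequality does not involve $K$. *It says that $S_{\rm pool}\ge S_{\rm fed}-\frac14$ at every temperature, however the data are distributed.* The left inequality is elementary. For $K\le D$, it is approached as $\tau\to0$ when the clients collapse onto orthogonal points. The right inequality is also nearly attained.

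**Proposition 3.3.** *For every $K\ge2$, $D\ge3$, $N$ and $\tau$, some federation of representations has*
$$\mathrm{Unif}_{\rm fed}-\mathrm{Unif}_{\rm pool}\ \ge\ \Gamma-\log(1+\Gamma)-4.$$

To see the mechanism, spread a client's representations over the *shell* of points with cosine $\frac12$ to a centre $w$. In high dimension, these points have cosine about $\frac14$ with one another. Now let another client hold a small cluster at $w$, which we call a *hub*. Per unit of mass, the hub contributes about $e^{\kappa/4}$ times more to $Z\bar p$ on the shell than the shell itself does. Neither client can observe this locally.

The proof of Prop. 3.2 also gives a Euclidean inequality of independent interest.

**Corollary 3.4.** *For finitely supported distributions $p,q$ on $\mathbb R^D$,*
$$\mathbb E_{x\sim p}\log\frac{Zq(x)}{Zp(x)}\le\frac D2\log\frac43.$$
*The supremum of the left side is at least $\frac{D-1}2\log\frac43$.*

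Thus no finite Gaussian mixture with the same bandwidth beats the kernel density estimate's average training log-likelihood by more than $0.144$ nats per dimension.

## 4. Lower Bounds: No Better Tuning Fork

Section 3 concerns one estimator. We now allow clients to send arbitrary messages.

**Definition 4.1** (Tuning Protocols). All parties know $J\ge2$ candidate encoders and share randomness. In a *one-shot* protocol, the clients simultaneously send fixed-length messages totalling $B\ge1$ bits. In a *single-pass* protocol, they speak once each in a fixed order and see all earlier messages; only the first message is limited to $B$ bits. The server outputs $\hat\jmath\in[J]$, and its *regret* is $\max_jS_{\rm pool}(f_j)-S_{\rm pool}(f_{\hat\jmath})$.

One-shot messages may contain centroids, moments, sketches or raw samples, at finite precision. The single-pass model covers devices that connect only once.

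**Proposition 4.2.** *Let $\eta\in(0,1)$, and define*

*(a) $\Delta=\Gamma-\log\big(B(1+\Gamma)/\eta^3\big)-7$ for one-shot protocols;*

*(b) $\Delta=(1-\frac1K)\Gamma-\log\big(BK/\eta^3\big)-5$ for single-pass protocols.*

*There are $J$ fixed linear encoders with perfect alignment such that every protocol has, on some dataset, regret at least $\tau\Delta$ with probability at least $1-\frac1J-\eta$.*

Let $R^*$ be the infimum of those $r$ for which some one-shot $B$-bit protocol has regret at most $r$ with probability at least $\frac23$ on every instance.

**Corollary 4.3.** *If $B\ge JK\lceil\log_2(4\kappa+2)\rceil$, then*
$$\Gamma-\log B-\log(1+\Gamma)-14\ \le\ R^*/\tau\ \le\ \Gamma+\log K+1.$$
*Orchestra's rule with rounded scores achieves the upper bound. If also $\Gamma\to\infty$ and $\log B=o(\Gamma)$, then $R^*=(1+o(1))\tau\Gamma$.*

*In this regime, one number per client and candidate is as good, to leading order in the worst case, as any subexponential message.* For example, suppose that $\tau\to0$, $D\tau\to\infty$, $N\ge e^{3/(4\tau)}$, and the budget in Corollary 4.3 satisfies $B=e^{o(1/\tau)}$. Then (1) and (2) give
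$$R^*\to\tfrac14 .$$
Since $\tau\,\mathrm{Unif}$ always lies in $[-1,0]$, this is a quarter of its whole range.

## 5. Scope: A Second Rehearsal

**Two Rounds.** The restriction on interaction is necessary. The server can collect the representations of $T$ random samples and broadcast them. Each client returns its alignment and the values of $\tau\log Zp_k$ at those points, from which the server computes $\tau\log Z\bar p\in[-2,0]$. By Hoeffding's inequality, $T=\lceil2\epsilon^{-2}\log(2J/\eta)\rceil$ samples estimate all pooled scores within $\epsilon$ with probability $1-\eta$. This requires clients to return and to share representations, which Orchestra is designed to avoid.

**Position of the Logarithm.** Wang and Isola (2020) also study the different score $-\log\mathbb E_{x,y\sim\bar p}Z(x,y)$. It admits a one-shot linear sketch in the style of Alon et al. (1999). For a shared centered Gaussian process $g$ with covariance $Z$, client $k$ sends $\mathbb E_{p_k}g$. The average message is Gaussian with variance $\mathbb E_{x,y\sim\bar p}Z(x,y)$. Hence $O(\log(J/\eta))$ repetitions estimate all $J$ variances within a constant factor with probability $1-\eta$.

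**Orchestra's Parameters.** For $\tau=0.2$, $D=512$ and $N=500$, we have $1.23<\Gamma\le1.25$. Prop. 3.2 applies, but the additive terms make Props. 3.3 and 4.2 vacuous. Overestimation does occur at these values. Give one client the points $0.7e_0+\sqrt{0.51}\,e_i$ for $i\in[500]$, and a second client 500 copies of $e_0$. With $a=(1+499e^{-2.55})/500$ and $b=e^{-1.5}$, the gap is $\frac12\log\frac{(a+b)(1+b)}{4a}>0.07$.

## 6. Conclusion

Client-level uniformity can overstate pooled uniformity by $\Gamma$, up to a logarithmic term, and by no more. For large $\Gamma$ and subexponential communication, the same quantity fixes the minimax regret of one-shot tuning, and Orchestra's rule attains it. The exact trade-off when $\log B$ is proportional to $\Gamma$ remains open.

## References

- Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. *JCSS*, 1999.
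- Amos, D. E. Computation of modified Bessel functions and their ratios. *Math. Comp.*, 1974.
- Devroye, L. and Krzyżak, A. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *JSPI*, 1989.
- Fang, H.-C. et al. Soft separation and distillation: Toward global uniformity in federated unsupervised learning. arXiv:2508.01251, 2025.
- Feydy, J. et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- Gallego, J., Vani, A., Schwarzer, M., and Lacoste-Julien, S. GAIT: A geometric approach to information theory. *AISTATS*, 2020.
- Kremer, I., Nisan, N., and Ron, D. On randomized one-round communication complexity. *Computational Complexity*, 1999.
- Leinster, T. and Cobbold, C. Measuring diversity: The importance of species similarity. *Ecology*, 2012.
- Louizos, C., Reisser, M., and Korzhenkov, D. A mutual information perspective on federated contrastive learning. *ICLR*, 2024.
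- Lubana, E. S., Tang, C. I., Kawsar, F., Dick, R. P., and Mathur, A. Orchestra: Unsupervised federated learning via globally consistent clustering. *ICML*, 2022.
- Miller, J. S. Similarity-sensitive entropy under representation change and inference. arXiv:2601.03064, 2026.
- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

# Appendix

## A. Deferred Proofs

We first estimate $\Gamma$ (§A.1) and prove the upper bound (§A.2). We then analyze shells (§A.3), build the hard federations (§A.4), and prove the communication bounds (§A.5).

### A.1. Estimates for $\Gamma$

The function $h_d(v)$ is nondecreasing in $d$ and $v$, and concave in $v$. Taking $\rho=0$, and using $-\log(1-\rho^2)\ge\rho^2$, gives
$$\kappa v-\frac{\kappa^2v^2}{2d}\le h_d(v)\le\kappa v.\tag{3}$$

The upper bound in (3) yields $\Gamma\le\max_t\kappa(t-t^2)=\kappa/4$. It also yields $\Gamma\le\max_t(\min\{2\kappa t,\log N\}-\kappa t)\le\frac12\log N$. Taking $\rho=\frac12$ gives $\Gamma\le\frac D2\log\frac43$.

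For the lower bound in (1), let $m=\min\{\kappa,D,\log N\}$ and $t=m/(4\kappa)$. Then $7m/16\le\kappa v(t)\le m/2$, so $h_D(v(t))\ge5m/16$ and $\Gamma\ge m/16$. Taking $t=\frac12$ and using (3) proves (2).

Finally, let $\theta=1-2/D$. We have $h_{\theta D}(\theta v)=\theta h_D(v)$ and $v(\theta t)\ge\theta v(t)$. Substituting $\theta t$ for $t$ in Definition 3.1 shows $\Gamma_{D-2}\ge\theta\Gamma$. By (1),
$$\Gamma-\log\tfrac43\le\Gamma_{D-2}\le\Gamma.\tag{4}$$

### A.2. Proposition 3.2

**Lemma A.1.** *Let $(X,U)$ take finitely many values. Let $p$ be the law of $X$, and $p_u$ its law given $U=u$. Then $H(p)\le I(X;U)+\mathbb E\,H(p_U)$.*

*Proof.* Summing over $u$ with $P(u|x)>0$,
$$Zp(x)\ge\sum_uP(u|x)\,\frac{P(u)\,Zp_u(x)}{P(u|x)}.$$
Apply Jensen's inequality to $-\log$ and average over $x\sim p$. ∎

The next lemma uses symmetric Sinkhorn scaling together with the kernel-norm argument of Feydy et al. (2019).

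**Lemma A.2.** *If $p$ is finitely supported on $\mathbb R^D$ with mean $m$ and $\mathbb E_p\|x-m\|^2=v$, then $H(p)\le h_D(v)$.*

*Proof.* Over real functions $g$ on the support of $p$, minimize
$$\tfrac12\sum_{x,y}p(x)p(y)Z(x,y)e^{g(x)+g(y)}-\sum_xp(x)g(x).$$
The diagonal terms make this objective coercive, so a minimizer exists. With $s=e^g$, stationarity says that $\pi(y|x)=s(x)Z(x,y)s(y)p(y)$ sums to one over $y$. The joint law $p(x)\pi(y|x)$ is symmetric, so both marginals equal $p$. Since $Zp(x)=\sum_y\pi(y|x)/(s(x)s(y))$, Jensen's inequality gives
$$H(p)\le2\,\mathbb E_p\log s.$$

The form $\langle\nu,\gamma\rangle=\iint Z\,d\nu\,d\gamma$ is positive semidefinite, and the measure $\nu=sp$ has $\langle\nu,\nu\rangle=1$. For any probability measure $\gamma$, Jensen and Cauchy–Schwarz give
$$\mathbb E_p\log(s\cdot Z\gamma)\le\log\langle\nu,\gamma\rangle\le\tfrac12\log\langle\gamma,\gamma\rangle.$$
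Hence $H(p)\le-2\,\mathbb E_p\log Z\gamma+\log\langle\gamma,\gamma\rangle$.

Take $\gamma=\mathcal N\big(m,\frac{\rho}{\kappa(1-\rho)}I_D\big)$. Gaussian integration gives
$$Z\gamma(x)=(1-\rho)^{D/2}e^{-\kappa(1-\rho)\|x-m\|^2/2},\qquad\langle\gamma,\gamma\rangle=\Big(\frac{1-\rho}{1+\rho}\Big)^{D/2}.$$
Thus $H(p)\le\kappa(1-\rho)v-\frac D2\log(1-\rho^2)$ for every $\rho\in[0,1)$. ∎

*Proof of Proposition 3.2.* Lemma A.1 with $U$ the client index proves the left inequality.

For the right inequality, let $p=p_k$, and let $q$ be any finitely supported law on the sphere. Draw $X\sim p$, and then draw $U$ from $P(u|x)=q(u)Z(x,u)/Zq(x)$. Put $t=\frac12\mathbb E\|X-U\|^2$. Averaging the identity $\log Zq(x)=\log Z(x,u)-\log\frac{P(u|x)}{q(u)}$ gives
$$\mathbb E\log Zq(X)=-\kappa t-I(X;U)-\mathrm{KL}(P_U\|q)\le-\kappa t-I(X;U).\tag{5}$$

Let $m_u$ be the mean of $p_u$, and put $\bar v=\mathbb E\|X-m_U\|^2$. By the two lemmas and concavity of $h_D$,
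$$H(p)\le I(X;U)+h_D(\bar v).\tag{6}$$
Since $X$ and $U$ are unit vectors,
$$\bar v=1-\mathbb E\|m_U\|^2\le1-(\mathbb E\,m_U^TU)^2=1-(1-t)^2=v(t).$$
Also $H(p)\le\log N$, because $Zp\ge1/N$ on the support of $p$. Adding (5) to either bound on $H(p)$ gives
$$\mathbb E_p\log\frac{Zq}{Zp}\le\min\{h_D(v(t)),\log N\}-\kappa t\le\Gamma.$$
The last step also holds for $t\in(1,2]$, since $v(t)=v(2-t)$. Set $q=\bar p$ and average over $k$. ∎

### A.3. Shells and Corollary 3.4

The following lemma integrates a Bessel-ratio bound of Amos (1974). We include a direct proof.

**Lemma A.3.** *Let $d\ge1$, and let $y$ be uniform on a sphere of radius $\sqrt v$ in $\mathbb R^{d+1}$. For every $x$ on that sphere, $\mathbb E\,Z(x,y)\le e^{-h_d(v)}$.*

*Proof.* We have $Z(x,y)=e^{-\kappa v(1-T)}$, where the cosine $T$ has density proportional to $(1-z^2)^{d/2-1}$ on $(-1,1)$. For $\lambda\ge0$, let $R(\lambda)=\mathbb E[Te^{\lambda T}]/\mathbb E[e^{\lambda T}]$. Integration by parts gives
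$$d\,\mathbb E[Te^{\lambda T}]=\lambda\,\mathbb E[(1-T^2)e^{\lambda T}].$$
The tilted variance is nonnegative, so $dR\le\lambda(1-R^2)$.

Let $\psi(\lambda)=\max_{0\le\rho<1}\{\lambda\rho+\frac d2\log(1-\rho^2)\}$. Its derivative is the maximizer, which solves $d\rho=\lambda(1-\rho^2)$. Hence $R\le\psi'$. Integrating from zero gives $\log\mathbb Ee^{\lambda T}\le\psi(\lambda)$. Now set $\lambda=\kappa v$. ∎

*Proof of Corollary 3.4.* Equations (5) and (6) hold in $\mathbb R^D$, and $\bar v\le\mathbb E\|X-U\|^2=2t$. Taking $\rho=\frac12$ proves the upper bound.

For the lower bound, let $q$ be the point mass at the origin. Let $p$ be uniform on the centered sphere with squared radius $v=\frac{2(D-1)}{3\kappa}$. The minimizer defining $h_{D-1}(v)$ is $\rho=\frac12$. By Lemma A.3, the expectation is at least $h_{D-1}(v)-\kappa v/2=\frac{D-1}2\log\frac43$. Finitely supported approximations of $p$ approach the same expectation, since $Z$ is continuous and positive on a compact set. ∎

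### A.4. The Hard Federations and Proposition 3.3

Let $t$ attain $\Gamma':=\Gamma_{D-2}$, and put $\Lambda=\min\{h_{D-2}(v(t)),\log N\}$, so that $\Gamma'=\Lambda-\kappa t$.

A *shell point* around a unit vector $w$ is $x=(1-t)w+\sqrt{v(t)}\,\xi$, where $\xi$ is a uniform unit vector orthogonal to $w$. Then $\|x\|=1$ and $Z(x,w)=e^{-\kappa t}$. Lemma A.3 and monotonicity of $h$ give
$$\mathbb E\,Z(x,y)\le e^{-\Lambda}\tag{7}$$
in two cases: $y$ is a fresh shell point around the same $w$, or $y$ is uniform on the unit sphere and independent of $x$.

We now define a random *block*, which assigns $N$ unit vectors to each client. Split the clients into groups $g=1,2$, with identical data inside each group. Draw centres $w_1,w_2$ and hubs $U^g_1,\dots,U^g_n$ independently and uniformly from the unit sphere. Group $g$ fills prescribed positions with copies of its hubs, and the remaining positions with fresh shell points around $w_g$.

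We use two layouts. In each, $\beta$ denotes the pooled mass of all hub positions, and $\omega$ is a lower bound on the pooled mass of each hub held.

- **Layout (a)**, for $n(1+\Gamma)\le N$. The groups have $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$ clients, so each has mass at least $\frac13$. Each hub is repeated $\lfloor N/(n(1+\Gamma))\rfloor$ times. Then $\beta\le\frac1{1+\Gamma}$, and we take $\omega=\frac1{6n(1+\Gamma)}$.
- **Layout (b)**, for $n\le N$. Group 1 is the first client. It holds only hubs, each at least $\lfloor N/n\rfloor$ times. Group 2 holds only shell points. Then $\beta=\frac1K$, and we take $\omega=\frac1{2nK}$.

To *plant in group $g$*, replace all copies of one uniformly chosen hub of that group by the other centre $w_{3-g}$. A block is *planted* if this is done in every group that holds hubs, and *null* if it is done in none. In layout (a), (4) gives
$$(1-\beta)\Gamma'\ge\Gamma-1-\log\tfrac43.\tag{8}$$

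**Lemma A.4.** *Assume $\beta<1$, and put $A=(1-\beta)\kappa t+\log(1/\omega)$. Every planted block has $H(\bar p)\le A$. With probability at least $1-\eta/2$, a null block has*
$$H(\bar p)\ge A+(1-\beta)\Gamma'-\log\frac4{\eta\omega}.$$

*Proof.* In a planted block, $Z\bar p\ge\omega$ at every hub and $Z\bar p\ge\omega e^{-\kappa t}$ at every shell point. This proves the first claim.

In a null block, fix a shell position and let $x$ be its point. The copies of $x$ across its group have pooled mass at most $1/N$. Every other point satisfies (7). Thus
$$\mathbb E\,Z\bar p(x)\le1/N+e^{-\Lambda}\le2e^{-\Lambda}.\tag{9}$$
By Markov's inequality, the average of $Z\bar p$ over shell positions is at most $4e^{-\Lambda}/\eta$ with probability at least $1-\eta/2$. Hubs contribute nonnegatively to $H$. On this event, Jensen's inequality gives $H(\bar p)\ge(1-\beta)\Lambda-\log(4/\eta)$, which is the second claim. ∎

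*Proof of Proposition 3.3.* If the claimed bound is nonpositive, use identical clients. Otherwise take a planted block in layout (a) with $n=1$.

A client in group $g$ holds the hub $w_{3-g}$, which is uniform and independent of its own shell. So (9) holds with $p_k$ in place of $\bar p$, and Jensen's inequality gives $\mathbb EH(p_k)\ge(1-\beta)\Lambda-\log2$. Choose an outcome where $\frac1K\sum_kH(p_k)$ is at least this value. By Lemma A.4 and (8), its gap is at least
$$(1-\beta)\Gamma'-\log\big(12(1+\Gamma)\big)\ge\Gamma-\log(1+\Gamma)-1-\log16.$$
Finally, $1+\log16<4$. ∎

### A.5. Proposition 4.2 and Corollary 4.3

The information step below is the standard argument for the Index problem (see Kremer et al., 1999, for that problem's one-way complexity).

*Proof of Proposition 4.2.* We may assume $\Delta>0$. Set $n=\lceil6B/\eta^2\rceil\le7B/\eta^2$, and use the layout with the same letter as the claim. Its condition on $n$ holds because $\Delta>0$ and $e^\Gamma\le N$.

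*Instances.* An input consists of $J$ unit vectors and a nuisance coordinate. Encoder $f_j$ returns the $j$th vector. Augmentations change only the nuisance coordinate, so every encoder has alignment one. We generate the $J$ components of the data from independent blocks. Under $\mathbb P_0$, all blocks are planted. Under $\mathbb P_j$, block $j$ is null and the others are planted.

*The null block is much better.* In layout (a), (8) gives
$$(1-\beta)\Gamma'-\log\frac4{\eta\omega}\ge\Gamma-\log\frac{B(1+\Gamma)}{\eta^3}-1-\log224\ge\Delta.$$
In layout (b), (4) bounds the same expression below by $(1-\frac1K)\Gamma-\log(BK/\eta^3)-\log75\ge\Delta$. By Lemma A.4, with $\mathbb P_j$-probability at least $1-\eta/2$, every choice other than $j$ has regret at least $\tau\Delta$.

*The server cannot locate it.* We pass from $\mathbb P_j$ to $\mathbb P_0$ by planting in block $j$ one group at a time, which takes at most two steps. Consider the step for group $g$. Write $U=(U^g_1,\dots,U^g_n)$ for the hubs it holds, and $w=w_{3-g}$.

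Condition on the protocol's randomness, all other blocks, and the centre and shell points of group $g$ in block $j$. These are independent of $(U,w)$ both before and after the step. The messages of group $g$ are now a function $M=M(U)$ with at most $2^B$ values. The other group's data are generated from $w$, the conditioned variables and fresh randomness, by the same rule in both cases. Hence the output is obtained from $(M,w)$ by the same randomized map in both cases.

Before the step, $w$ is uniform and independent of $U$. After it, $(U,w)$ has the law of $(U,U_\iota)$, where the $U_i$ are independent and uniform, and $\iota$ is an independent uniform index. By convexity of relative entropy and independence of the $U_i$,
$$\mathrm{KL}\big(P_{M,U_\iota}\,\|\,P_M\otimes P_w\big)\le\frac1n\sum_{i=1}^nI(M;U_i)\le\frac{I(M;U)}n\le\frac{B\log2}n.$$
Apply Pinsker's inequality, average over the conditioning, and add the steps. The laws of $\hat\jmath$ under $\mathbb P_j$ and $\mathbb P_0$ are then within total variation $2\sqrt{B\log2/(2n)}\le\eta/2$.

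*Conclusion.* Some $j$ has $\mathbb P_0(\hat\jmath=j)\le1/J$, and therefore $\mathbb P_j(\hat\jmath=j)\le1/J+\eta/2$. Under $\mathbb P_j$, the regret is at least $\tau\Delta$ with probability at least $1-1/J-\eta$. By averaging, the same holds for some fixed dataset. ∎

*Proof of Corollary 4.3.* Take $\eta=\frac1{10}$ in Prop. 4.2(a). The regret is at least $\tau\Delta$ with probability at least $\frac25>\frac13$, and $7+\log1000<14$. This proves the lower bound.

Each local score lies in $[-2,2]$. Rounding it to the nearest multiple of $\tau$ takes $\lceil\log_2(4\kappa+2)\rceil$ bits and changes it by at most $\tau/2$. Let $\hat\jmath$ maximize the average rounded score. By Prop. 3.2, every $j$ satisfies
$$S_{\rm pool}(f_j)\le S_{\rm fed}(f_j)+\tau\log K\le S_{\rm fed}(f_{\hat\jmath})+\tau(\log K+1)\le S_{\rm pool}(f_{\hat\jmath})+\tau(\Gamma+\log K+1).$$
This proves the upper bound. The asymptotic statement follows because $K\le B$. ∎
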